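# Attention past the Merlin–Arthur Barrier: Random Embeddings and the Conditional Lower Bounds They Give

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li determined the time exponent of constant-precision attention from the spread of its logits, assuming that Orthogonal Vectors (OV) is hard in dimension $O(\log n)$. The lower bound extends to OV in dimension $(\log n)^c$ for $c<2$, where the Merlin–Arthur lower bound for disjointness stops the method. We pass this point with a random embedding. For every $c<3$, it turns exact inner product search in dimension $(\log n)^c$ into $n^{o(1)}$ gap instances of dimension $n^{o(1)}$. No deterministic embedding can do so.

Consequently, if exact inner product search needs quadratic time for some $c<3$, then attention in dimension $n^{o(1)}$ with spread $\kappa\ln n$ and precision $n^{-\beta}$ needs time $n^{1+\min\{1,\kappa+\beta\}-o(1)}$. This is tight at constant precision. The term $\beta$ is new even under Li's hypothesis, where we obtain it in dimension $O(\log n)$ up to an arbitrarily small loss in the exponent.

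We also show that an embedding of this kind for $c>3$ would improve, for sign rank, the Alman–Williams upper bound on the rigidity of the Walsh–Hadamard matrix. Finally, the deterministic embedding that Li asked for in polylogarithmic dimension does not exist.

## 1 Introduction

An attention layer gives each of $n$ queries a softmax-weighted average of $n$ values. Its *spread* $W$ is the largest difference of two logits in one row. Sampling about $e^W/\varepsilon^2$ keys per query approximates all outputs to within $\varepsilon$. Li [Li26] proved that at constant $\varepsilon$ this is optimal until the cost reaches $n^2$, assuming that OV is hard in dimension $O(\log n)$ (LDOV). This sharpens results of Alman and Song [AS23] and of Haverbeck et al. [HAPM+26].

LDOV used to be derived from the Strong Exponential Time Hypothesis, which was refuted in October 2026 (see [Li26]). It therefore matters how large the dimension $D$ of the hard OV instances may be.

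Li's reduction takes a Merlin–Arthur protocol for disjointness and builds one instance for each of Merlin's $2^p$ proofs. Its dimension $d$ is exponential in the communication. Klauck's bound [Kla03] forces $p\log d=\Omega(D)$. Both $p$ and $\log d$ have to be $o(\log n)$, so $D=o(\log^2 n)$ [Li26, Remark 5.4]. We call this the *Merlin–Arthur barrier*.

A protocol has to behave on all $4^D$ pairs of inputs, but a reduction meets only $n^2$ of them. This paper shows that the difference is worth almost a factor $\log n$ in $D$.

### 1.1 Results

Fix $Y\subseteq\{0,\dots,D\}$ and call a pair $a,b\in\{0,1\}^D$ *positive* if $\langle a,b\rangle\in Y$. OV is the case $Y=\{0\}$. An *embedding* maps $a$ and $b$ separately into $\mathbb R^d$, once for each of $2^p$ copies. The inner products of the images, called *scores*, should lie in $[0,1]$. A positive pair should score $1$ in some copy, and any other pair at most $1/\tau$ in every copy, where $\tau$ is the *gap*. The maps may be random, and each pair may violate these requirements with a small *failure probability*. We write $\tilde O$ to hide powers of $\log D$.

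**Theorem A** (The embedding; Theorem 3.1 and Corollary 3.2). *For all $Y$ and $1\le h\le\lambda\le D$ there is an explicit embedding with gap $2$, failure probability $2^{-\lambda}$, and*
$$p=\tilde O(h),\qquad \log d=\tilde O\big(\sqrt{D\lambda}/h\big).$$
*For $D=\lceil(\log n)^c\rceil$ with $c<3$, there is one with $n^{o(1)}$ copies, dimension $n^{o(1)}$, gap $2^{(\log n)^{\Omega(1)}}$ and failure probability $n^{-3}$.*

In particular $p$ and $\log d$ can both be $\tilde O(D^{1/3})$, with failure probability below $2^{-p}$. For a Merlin–Arthur protocol one of them is $\Omega(\sqrt D)$.

| Construction | Sets $Y$ | Cost, up to powers of $\log D$ | Usable $c\ge1$ |
|---|---|---|---|
| Merlin–Arthur protocols [AaW09, Rub18, Che18] | all | $p\log d=D$ | $c<2$ |
| Chebyshev polynomials [APRS16] | $\{0\}$ | $p=0$, $\log d=\sqrt D$ | $c<2$ |
| Probabilistic polynomials [AW15] | all | $p=0$, $\log d=\sqrt{D\lambda}$ | none |
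| Theorem A | all | $p\log d=\sqrt{D\lambda}$, for $p\le\lambda$ | $c<3$ |

Table 1: Embeddings from dimension $D=(\log n)^c$. A value of $c$ is usable if $p,\log d=o(\log n)$ at $\lambda=3\log n$.

Let $\mathrm{IP}_c$ be the hypothesis that finding a positive pair in two lists of $n$ vectors of dimension $(\log n)^c$ needs time $n^{2-o(1)}$. It follows from LDOV when $c>1$, and it gets weaker as $c$ grows.

**Theorem B** (Spread and precision add; Theorem 4.2). *Fix $\kappa,\beta\ge0$, not both zero, and put $\alpha=\min\{1,\kappa+\beta\}$. Consider attention with spread $\max\{1,\kappa\ln n\}$, values in $\{0,1\}$ and precision $n^{-\beta}$. For $\beta=0$, take any constant precision below $1/2$ instead.*

*(i) If $\mathrm{IP}_c$ holds for some $c<3$, there is a dimension $d(n)=n^{o(1)}$ in which this problem has no $O(n^{1+\alpha-\gamma})$ algorithm for any $\gamma>0$.*

*(ii) If LDOV holds and $\kappa>0$, then for every $\gamma>0$ there is $C$ such that it has no $O(n^{1+\alpha-\gamma})$ algorithm in dimension $C\log n$.*

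Sampling has exponent $1+\min\{1,\kappa+2\beta\}$. So at constant precision, part (i) gives Li's exact exponent from the weaker hypothesis. At precision $n^{-\beta}$ with $\beta<1/2$, the theorem places the transition to quadratic time between spread $(1-2\beta)\ln n$ and $(1-\beta)\ln n$.

The remaining results are unconditional limits on embeddings.

**Theorem C** (Limits for parity; Theorem 5.1). *Let $Y$ be the even numbers. Take an embedding with gap $2$ and failure probability $2^{-\lambda}$, and put $L=(p+1)\log(2d)$.*

*(i) Some real matrix of rank at most $2^{3L}+1$ has the signs of the $2^D\times2^D$ Walsh–Hadamard matrix on all but a $2^{-\lambda}$ fraction of its entries.*

*(ii) $L\ge\min\{D,\lambda\}/50$.*

*(iii) If the scores lie in $[0,1]$ with probability $1$ and $\lambda\ge p+5$, then $L\ge D/10$.*

By (ii), deterministic embeddings for general $Y$ cannot pass $c=2$. By (iii), randomness helps only because a few scores may leave $[0,1]$.

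Part (i) explains the exponent $3$. The best rank bound we know for such an approximation is $2^{\tilde O(\sqrt{D\lambda})}$, due to Alman and Williams [AW17]. At $\lambda=3\log n$ its exponent is about $(\log n)^{(c+1)/2}$. A usable embedding would give exponent $o(\log^2n)$, which is polynomially smaller when $c>3$. This is an obstacle, and not a proof that $3$ is optimal.

**Theorem D** (Deterministic embeddings of OV; Theorem 5.2). *Consider a deterministic gap embedding of OV in the sense of [Li26], with logit gap $\Delta$, in which the logits of each query span at most $K\Delta$, where $K\ge1$. Then $(p+1)K^2\log^2(d+1)=\Omega(D)$.*

For $D=(2\log n)^2$, $p=O(\log n)$ and $K=O(1)$, this gives $d\ge2^{\Omega(\sqrt{\log n})}$. Open Problem 3 of [Li26] asks for polylogarithmic $d$, so its answer is no.

### 1.2 What is new

The main new step is to make a Merlin–Arthur check *concentrate*. We add random multiples of a modulus to the coordinates on the query side so that each has mean zero. Soundness depends only on residues, so it is unaffected. Inner products of length $s$ shrink from about $s$ to about $\sqrt s$, and a Chebyshev polynomial converts the smaller range into a smaller dimension.

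The other ingredients of Theorem A are known.

- The polynomial identity is that of Aaronson and Wigderson [AaW09], and its use in reductions is due to Abboud, Rubinstein and Williams [ARW17].
- Small prime moduli were used by Chen [Che18].
- Testing Merlin's claims by low-dimensional integer inner products is due to Chen and Williams [CW19] and to Abboud and Ron-Zewi [AR23]. The latter is the closest earlier work. It has relative gap about $1/s^2$, measured against the norms of the vectors. Ours is about $1/s$ when $\lambda\approx h$, measured against the inner products that occur. The spread depends only on those.

Theorem B adds a finite difference over temperatures to the dummy keys and key groups of [Li26]. There, spread $\kappa\ln n$ with $\kappa<1$ is shown to need time $n^{2-\gamma}$ once $\beta\ge O_\gamma(\log(2+1/\kappa))$. Here $\beta=1-\kappa$ suffices, although our dimension constant also depends on $\kappa$.

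The case $\kappa=0$ bears on Open Problem 1 of [Li26]. Under $\mathrm{IP}_c$ with $c<3$, the dimension changes the exponent at every polynomial precision. Spread $1$ has exponent $1$ in dimension $O(\log n)$ [Li26, Proposition 4.4], and exponent at least $1+\min\{1,\beta\}$ in dimension $n^{o(1)}$.

Theorems C and D use established methods: a spectral bound on random submatrices, and Klauck's argument for quantum Merlin–Arthur protocols [Kla11] with Sherstov's pattern matrices [She11].

**Organization.** Section 2 fixes the definitions. Sections 3 to 5 state the results and the ideas behind them, and Section 6 lists related work and open problems. Appendices A to C hold the complete proofs.

**AI disclosure.** This paper was written by Claude (Anthropic). Its proofs have not been checked by machine or by a referee.

## 2 Preliminaries

Logarithms are binary, except for $\ln$, and $[n]=\{1,\dots,n\}$. Algorithms may be randomized, with error at most $1/3$.

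### 2.1 Attention and embeddings

The problem $\mathsf{ATT}(n,d,W,\varepsilon)$ of [Li26] takes $n$ queries $q_i\in\mathbb R^d$, $n$ keys $k_j\in\mathbb R^d$ and values $v_j$. The entries are rationals of $O(\log(n/\varepsilon))$ bits. For each $i$, the logits $\langle q_i,k_j\rangle$ are promised to lie in an interval of length $W$. The task is to estimate every
$$o_i=\frac{\sum_je^{\langle q_i,k_j\rangle}v_j}{\sum_je^{\langle q_i,k_j\rangle}}$$
to within $\varepsilon$. We only need scalar values $v_j\in\{0,1\}$.

**Definition 2.1** (Embedding). Let $p\ge0$ and $d\ge1$ be integers. A *$(p,d,\tau,\delta)$-embedding* for $(D,Y)$ consists of a set $\mathcal M$ of at most $2^p$ copies and a random pair of maps $x,y:\mathcal M\times\{0,1\}^D\to\mathbb R^d$. Its scores are $M_\mu(a,b)=\langle x(\mu,a),y(\mu,b)\rangle$. For each fixed pair $(a,b)$, the following hold together with probability at least $1-\delta$:

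- (E1) $0\le M_\mu(a,b)\le1$ for all $\mu$;
- (E2) if the pair is positive, then $M_\mu(a,b)=1$ for some $\mu$;
- (E3) if it is not positive, then $M_\mu(a,b)\le1/\tau$ for all $\mu$.

Otherwise the pair *fails*.

### 2.2 Hypotheses

**Hypothesis 2.2** ($\mathrm{IP}_c$). Let $D=\lceil(\log n)^c\rceil$. For no $\gamma>0$ can one decide in time $O(n^{2-\gamma})$, given $Y$ and two lists $A,B$ of $n$ vectors in $\{0,1\}^D$, whether $A\times B$ contains a positive pair.

**Hypothesis 2.3** (LDOV). For each $\gamma>0$ there is an integer $c\ge1$ for which the same problem, with $Y=\{0\}$ and $D=\lceil c\log n\rceil$, has no $O(n^{2-\gamma})$ algorithm.

By Williams' reduction [Wil05], $\mathrm{IP}_c$ also holds if satisfiability of CNFs with $N$ variables and $N^{c_0}$ clauses needs time $2^{(1-o(1))N}$ for some $c_0<c$. So Theorem B(i) extends [Li26, Theorem 5.3] from $c_0<2$ to $c_0<3$.

### 2.3 Imported theorems

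The first is used only for Theorem B(ii), and the second only for Theorem D.

**Imported Theorem 2.4** ([Rub18, Che18], in the form of [Li26, Imported Theorem 2.8]). *Fix integers $c\ge1$, $\tau\ge4$ and a real $\eta\in(0,1]$. For large $n$ there is an embedding for $(\lceil c\log n\rceil,\{0\})$ with failure probability $0$, gap $\tau$, at most $2n^\eta$ copies and dimension $O(\log n)$. Its vectors are Boolean, except that the queries are divided by an integer $T=O(\log n)$. The images of two lists of length $n$ can be computed in time $n^{1+\eta}(\log n)^{O(1)}$.*

**Imported Theorem 2.5** ([BCWZ99]). *Let $2^{-m}\le\epsilon\le1/3$. A real polynomial within $\epsilon$ of the OR function on all of $\{0,1\}^m$ has degree $\Omega(\sqrt{m\log(1/\epsilon)})$.*

## 3 Random lifts pass the barrier

**Theorem 3.1** (Random embedding). *Let $D\ge2$, $1\le h\le\lambda\le D$ and $t\ge1$ be integers. For every $Y$ there is a $(p,d,2^t,2^{-\lambda})$-embedding with*
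$$p=O(h\log^2D),\qquad \log d=O\Big(t\,\frac{\sqrt{D\lambda}}{h}\,\log^6D\Big).$$
*Its entries are rationals of $O(\log d)$ bits. The coins can be drawn in expected time $D^{O(1)}$, and each vector can then be computed in time $d^{O(1)}$. All implied constants are absolute.*

*Proof idea.* Arrange the inputs in $h$ rows of length $s\approx D/h$. Encoding the columns gives $\tilde O(h)$ inner products of length $s$, modulo small primes. Their residues form a codeword that determines $\langle a,b\rangle$.

Lift them to an integer vector $X$, with mean-zero lifts on the side of $a$. With probability $1-2^{-\lambda}$, $\|X\|^2=\tilde O(s\lambda)$.

A copy is a guess $m$ for $X$, of similar length, whose residues form a codeword claiming a value in $Y$. A positive pair has a copy with $m=X$. Every other pair has $\|X-m\|^2\ge h$ in all copies. It remains to separate $0$ from the interval $[h,\tilde O(s\lambda)]$, which takes degree $\tilde O(\sqrt{s\lambda/h})$. See Appendix A. □

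**Corollary 3.2.** *Let $c\in(2,3)$ be rational, $\nu=(3-c)/8$ and $D=\lceil(\log n)^c\rceil$. For large $n$ and every $Y$, Theorem 3.1 gives a $(p,d,\tau,n^{-3})$-embedding with*
$$p=o(\log n),\qquad d+1\le2^{(\log n)^{1-\nu}},\qquad \tau=2^{\lceil(\log n)^\nu\rceil}.$$

*Proof.* Take $\lambda=\lceil3\log n\rceil$, $h=\lceil(\log n)^{1-\nu}\rceil$ and $t=\lceil(\log n)^\nu\rceil$. Up to powers of $\log\log n$, we get $p\le(\log n)^{1-\nu}$ and
$$\log d\le(\log n)^{(c-1)/2+2\nu}=(\log n)^{1-2\nu}.\qquad\square$$

Smaller values of $c$ follow by padding with zeros. We do not bound the norms of the vectors, so nothing here conflicts with the barrier for the entry bound in [Li26, Theorem D].

## 4 Spread and precision add

Suppose a query has scores $z_1,\dots,z_m\in[0,1]$ with $m$ keys. Call it *low* if all $z_b\le1/\tau$, and *high* if some $z_b=1$. Give these keys logits $\theta z_b$ and value $1$, and add $m$ dummy keys with logit $\zeta$ and value $0$. The output is
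$$o(\theta,\zeta)=\frac{Z(\theta)}{Z(\theta)+me^\zeta},\qquad Z(\theta)=\sum_be^{\theta z_b}.$$
For $\theta,\zeta\in[0,W]$ the spread is at most $W$.

**Lemma 4.1** (Reading a row). *Let $W>0$ and $\tau\ge2$. Estimates within $\varepsilon$ of the following outputs distinguish low queries from high ones.*

*(a) The output $o(W,W/\tau+\xi)$, provided $e^{-\xi}<1/2-\varepsilon$ and $me^{2\xi}\le e^{W-W/\tau}$.*

*(b) The outputs $o(jW/g,W/\tau)$ for $j=0,\dots,g$, provided $\tau^g\ge4m$, $\varepsilon\le1/8$ and*
$$2^{g+7}\varepsilon m\,e^{W/\tau}\le(e^{W/g}-1)^g.$$

In (b), the other keys may outweigh the top key by a polynomial factor. The $g$-th finite difference of $Z$ cancels their contribution, so about $e^W/\varepsilon$ keys can be searched at once.

**Theorem 4.2** (Lower bound). *Let $\kappa,\beta\ge0$ and $\alpha=\min\{1,\kappa+\beta\}>0$. Put $W(n)=\max\{1,\kappa\ln n\}$. Put $\varepsilon(n)=n^{-\beta}$ if $\beta>0$, and let $\varepsilon(n)$ be a constant in $(0,1/2)$ otherwise.*

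*(i) If $\mathrm{IP}_c$ holds for some $c<3$, there is $\nu>0$ such that $\mathsf{ATT}(n,\lceil2^{(\log n)^{1-\nu}}\rceil,W(n),\varepsilon(n))$ has no $O(n^{1+\alpha-\gamma})$ algorithm for any $\gamma>0$.*

*(ii) If LDOV holds and $\kappa>0$, then for each $\gamma>0$ there is $C$ such that $\mathsf{ATT}(n,\lceil C\log n\rceil,W(n),\varepsilon(n))$ has no $O(n^{1+\alpha-\gamma})$ algorithm.*

*Proof idea.* Cut $B$ into groups of size slightly below $n^\alpha$, and apply Lemma 4.1 to every group in every copy. A large gap makes $g$ a small fraction of $\log n$, so the losses in the lemma are small powers of $n$. See Appendix B. □

## 5 What embeddings cannot do

Let $H(a,b)=(-1)^{\langle a,b\rangle}$ be the Walsh–Hadamard matrix.

**Theorem 5.1** (Parity). *Suppose there is a $(p,d,2,2^{-\lambda})$-embedding for the set of even numbers in $\{0,\dots,D\}$. Put $L=(p+1)\log(2d)$.*

*(i) A real matrix of rank at most $2^{3L}+1$ agrees in sign with $H$ on all but a $2^{-\lambda}$ fraction of the entries.*

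*(ii) $L\ge\min\{D,\lambda\}/50$.*

*(iii) If (E1) holds with probability $1$ and $\lambda\ge p+5$, then $L\ge D/10$.*

*Proof idea.* The sum of the $(p+3)$-th powers of the scores merges all copies into one matrix of rank at most $2^{3L}$. Wherever this matrix is bounded, it correlates with $H$. That is impossible on a large random submatrix. See Appendix C.1. □

A *$(D,p,d,\Delta)$-gap embedding* [Li26, Definition 5.5] is deterministic. It has $2^p$ copies, logits $\ell_\mu(a,b)=\langle q(\mu,a),k(\mu,b)\rangle$ in dimension $d$, and thresholds $\vartheta_\mu(a)$. A disjoint pair satisfies $\ell_\mu(a,b)\ge\vartheta_\mu(a)$ for some $\mu$. An intersecting pair satisfies $\ell_\mu(a,b)\le\vartheta_\mu(a)-\Delta$ for all $\mu$.

**Theorem 5.2** (Disjointness). *Let $K\ge1$. Suppose that in a $(D,p,d,\Delta)$-gap embedding, for all $\mu$ and $a$, the logits $\ell_\mu(a,\cdot)$ lie in an interval of length $K\Delta$. Then $(p+1)K^2\log^2(d+1)=\Omega(D)$.*

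*Proof idea.* Merge the copies as before. Averaging over a pattern matrix gives a polynomial of degree $O(K(p+1)\log(d+1))$ that approximates OR with error $2^{-p-2}$. Then apply Imported Theorem 2.5. See Appendix C.2. □

This bound also stops at $D=\log^3n$. It concerns deterministic embeddings only, so it does not show that Theorem 3.1 is optimal.

## 6 Related work and open problems

**Fine-grained complexity of attention.** Gupta et al. [GHS+26] treat large entries and small head dimension. Combining kernel sums at several scales to isolate one inner product appears in [ACSS20, AG24]. Lemma 4.1(b) does this after a gap has been created, which is why it needs so little precision. Chen et al. [CFI+26] prove nearly tight memory bounds for streaming attention in terms of norms and precision. Those bounds do not concern running time.

**Polynomials and protocols.** Valiant [Val15] used Chebyshev polynomials to amplify gaps between inner products. Alman, Chan and Williams [ACW16] combined them with sampling to represent threshold functions. Bun, Juvekar and King [BJK26] prove recent tradeoffs for quantum Merlin–Arthur protocols through approximate degree. Wu and Xu [WX26] discuss a hypothesis on satisfiability that places hard OV instances in dimension $(\log n)^{2+\epsilon}$, inside the range opened here. It is stated for deterministic algorithms, and Theorem B would need its randomized form.

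**Open Problem 1** (OV beyond exponent 3). Is there a usable random embedding for $Y=\{0\}$ and every $c$? The obstacle of Theorem C(i) concerns parity and does not cover this case.

**Open Problem 2** (The coefficient of $\beta$). Is the exponent $1+\min\{1,\kappa+\beta\}$, or $1+\min\{1,\kappa+2\beta\}$, or in between?

**Open Problem 3** (Boolean vectors). Our queries have coordinates of both signs. Can embeddings into Boolean vectors pass $c=2$?

## References

[AaW09] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory* 1(1), 2009.

[ACSS20] J. Alman, T. Chu, A. Schild and Z. Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS 2020.

[ACW16] J. Alman, T. M. Chan and R. Williams. Polynomial representations of threshold functions and algorithmic applications. FOCS 2016.

[AG24] J. Alman and Y. Guan. Finer-grained hardness of kernel density estimation. CCC 2024.

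[APRS16] T. D. Ahle, R. Pagh, I. Razenshteyn and F. Silvestri. On the complexity of inner product similarity join. PODS 2016.

[AR23] E. Abboud and N. Ron-Zewi. Finer-grained reductions in fine-grained hardness of approximation. arXiv:2311.00798.

[ARW17] A. Abboud, A. Rubinstein and R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017.

[AS23] J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS 2023.

[AW15] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. FOCS 2015.

[AW17] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.

[BCWZ99] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS 1999.

[BJK26] M. Bun, M. Juvekar and S. King. QMA lower bounds for batch verification via approximate degree. arXiv:2607.08888.

[CFI+26] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.

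[Che18] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. CCC 2018.

[CW19] L. Chen and R. Williams. An equivalence class for orthogonal vectors. SODA 2019.

[GHS+26] S. Gupta, B. Huang, B. Saha, Y. Xu and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. ICLR 2026.

[HAPM+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.

[Kla03] H. Klauck. Rectangle size bounds and threshold covers in communication complexity. CCC 2003.

[Kla11] H. Klauck. On Arthur Merlin games in communication complexity. CCC 2011.

[Li26] X. Li. Fast attention after SETH: The exact exponent and the hypotheses behind it. hexagon:2611.00132v1, 2026.

[Rub18] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.

[She11] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.* 40(6), 2011.

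[Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* 62(2), 2015.

[Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348, 2005.

[WX26] J. Wu and K. Xu. A phase transition from subexponential to near-exhaustive time in SAT. arXiv:2612.38461.

## A Proofs for Section 3

The appendices follow the order of the body. Each proof is a sequence of numbered claims.

**Proof of Theorem 3.1.**

⟨1⟩1. LET $s=\lceil D/h\rceil$, and pad $a$ and $b$ with zeros to $h\times s$ arrays. LET $q\in(3D,6D]$ be prime, and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. For $j\in[s]$, LET $A_j,B_j$ be the polynomials over $\mathbb F_q$ of degree below $h$ with $A_j(i)=a_{ij}$ and $B_j(i)=b_{ij}$ for $i\in[h]$. Then $C=\sum_jA_jB_j$ has degree at most $2h-2$, and the field element $\sum_{i\in[h]}C(i)$ is the integer $\langle a,b\rangle$.

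PROOF: The sum is congruent to $\langle a,b\rangle$, which lies in $[0,q)$.

⟨1⟩2. LET $w=\lceil\log(sq^2)\rceil=O(\log D)$. The first $w$ primes are at most $w^2$, and their product $\Pi$ is at least $2^w\ge sq^2$. A *check* is a pair $r=(i,\pi)$, where $i\in[3h]$ and $\pi$ is one of these primes. There are $P=3hw$ checks.

For $m\in\mathbb Z^P$, LET $I_i(m)\in[0,\Pi)$ be the integer congruent to $m_{i,\pi}$ modulo each $\pi$. Call $m$ *consistent* if some polynomial $C_m$ over $\mathbb F_q$ of degree at most $2h-2$ satisfies $C_m(i)=I_i(m)\bmod q$ for all $i\in[3h]$. The *claim* of $m$ is then the field element $\sum_{i\in[h]}C_m(i)$.

If $m$ and $m'$ are consistent and have different claims, then $\|m-m'\|^2\ge h$.

PROOF: The points of $[3h]$ are distinct in $\mathbb F_q$. Since $C_m\ne C_{m'}$, the two polynomials differ on at least $h$ of them. At each such $i$ we have $I_i(m)\ne I_i(m')$, so the integers $m_{i,\pi}$ and $m'_{i,\pi}$ differ for some $\pi$.

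⟨1⟩3. For $r=(i,\pi)$ and $j\in[s]$, LET $u_{rj}=A_j(i)\bmod\pi$ and $v_{rj}=B_j(i)\bmod\pi$. LET the coins $\xi_{rj}$ be independent and uniform in $\{0,\dots,\pi-1\}$. Define the integers
$$\tilde u_{rj}=\big((u_{rj}+\xi_{rj})\bmod\pi\big)-\xi_{rj},\qquad X_r=\sum_{j\in[s]}\tilde u_{rj}v_{rj}.$$
For every outcome of the coins, $X$ is consistent and its claim is $\langle a,b\rangle$.

PROOF: Compute $J_i=\sum_jA_j(i)B_j(i)$ over the integers, so that $0\le J_i<sq^2\le\Pi$. Since $\tilde u_{rj}\equiv u_{rj}\pmod\pi$, we have $X_{i,\pi}\equiv J_i\pmod\pi$. Thus $I_i(X)=J_i$ and $C_X=C$. Apply ⟨1⟩1.

⟨1⟩4. LET $V=sw^8$ and $U=V(P+\lambda)$. For each fixed pair, $\Pr[\|X\|^2>U]\le2^{-\lambda}$.

PROOF: The number $\tilde u_{rj}$ is a difference of two uniform elements of $\{0,\dots,\pi-1\}$, so its mean is zero. It equals $u_{rj}$ or $u_{rj}-\pi$. Hence $\tilde u_{rj}v_{rj}$ ranges over an interval of length at most $\pi^2\le w^4$. Hoeffding's lemma gives $\mathbb Ee^{\theta X_r}\le e^{\theta^2V/8}$ for all real $\theta$. With an independent standard Gaussian $G$,
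$$\mathbb Ee^{X_r^2/V}=\mathbb Ee^{\sqrt{2/V}\,GX_r}\le\mathbb Ee^{G^2/4}=\sqrt2 .$$
The $X_r$ are independent. By Markov's inequality the probability is at most $2^{P/2}e^{-P-\lambda}\le2^{-\lambda}$.

⟨1⟩5. LET $k=\lceil\sqrt{8U/h}\rceil$, LET $T_k$ be the Chebyshev polynomial of degree $k$, and LET
$$\phi(z)=\frac{1-T_k(1-2z)}{2k^2z}.$$
Then $\phi$ is a polynomial of degree $k-1$ with $\phi(0)=1$. It satisfies $0\le\phi\le1$ on $[0,1]$, and $\phi\le1/2$ on $[h/(4U),1]$.

PROOF: The numerator vanishes at $0$. At $z=\sin^2\theta$ we have $\phi(z)=\sin^2(k\theta)/(k^2\sin^2\theta)$. This tends to $1$ as $\theta\to0$, and it is at most $\min\{1,1/(k^2z)\}$.

⟨1⟩6. LET the copies be all $m\in\mathbb Z^P$ with $\|m\|_\infty\le\sqrt U$. Call $m$ *admissible* if $\|m\|^2\le U$, it is consistent, and its claim lies in $Y$. In dimension $d=(Ps+1)^{2kt}$ there are maps whose scores are
$$M_m(a,b)=\phi\Big(\frac{\|X-m\|^2}{4U}\Big)^t$$
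for admissible $m$, and $0$ for all other $m$.

PROOF: Fix $m$, $a$ and the coins. The displayed expression is a polynomial of degree at most $2kt$ in the $Ps$ numbers $v_{rj}$, and these numbers depend only on $b$. Take $y(m,b)=(1,v)^{\otimes2kt}$. Let $x(m,a)$ hold the coefficient of each monomial in one position where that monomial occurs, and zeros elsewhere. For other $m$ take $x(m,a)=0$.

⟨1⟩7. If $\|X\|^2\le U$, then (E1)–(E3) hold with $\tau=2^t$.

PROOF: For admissible $m$ we have $\|X-m\|^2\le4U$, so ⟨1⟩5 gives (E1). If the pair is positive, then $m=X$ is admissible by ⟨1⟩3 and scores $1$. Otherwise every admissible $m$ has a claim different from that of $X$. Then ⟨1⟩2 and ⟨1⟩5 bound its score by $2^{-t}$.

⟨1⟩8. The parameters are as stated.

PROOF: From $s\le2D/h$ and $P+\lambda\le4w\lambda$ we get $U\le8w^9D\lambda/h$. So
$$p=\lceil P\log(2\sqrt U+1)\rceil=O(h\log^2D).$$
Since $\sqrt{D\lambda}\ge h$, we also get $k=O(w^{9/2}\sqrt{D\lambda}/h)$. Finally $D\le Ps\le6wD$, so $\log d=\Theta(kt\log D)$.

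The coefficients in ⟨1⟩6 have the common denominator $(2k^2(4U)^{k-1})^t$. The absolute coefficients of $T_k(1-2z)$ sum to at most $6^k$. Those of $\|X-m\|^2$, as a polynomial in $v$, sum to $D^{O(1)}$. Hence all numerators, denominators and key entries are at most $D^{O(kt)}=d^{O(1)}$. There are at most $d$ monomials, so the expansion takes time $d^{O(1)}$. Admissibility is tested by Chinese remaindering and interpolation in time $D^{O(1)}$.

⟨1⟩9. Q.E.D.

PROOF: By ⟨1⟩4 and ⟨1⟩6–⟨1⟩8. □

## B Proofs for Section 4

### B.1 Reading a row

**Proof of Lemma 4.1.**

⟨1⟩1. Part (a) holds.

PROOF: The assumptions give $0\le W/\tau+\xi\le W$. A low query has $Z(W)\le me^{W/\tau}$, so its output is at most $e^{-\xi}$. A high query has $Z(W)\ge e^W$, so its output is at least $1-me^{W/\tau+\xi-W}\ge1-e^{-\xi}$. Compare the estimate with $1/2$.

⟨1⟩2. LET $E=(e^{W/g}-1)^g$ and
$$F=\sum_{j=0}^g(-1)^{g-j}\binom gjZ(jW/g)=\sum_b\big(e^{Wz_b/g}-1\big)^g.$$
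Then $F\ge E$ for a high query, and $F\le E/4$ for a low query.

PROOF: All terms of the last sum are nonnegative, and $z_b=1$ contributes $E$. By convexity, $e^{Wz/g}-1\le z(e^{W/g}-1)$ on $[0,1]$. So a low query has $F\le m\tau^{-g}E$.

⟨1⟩3. Q.E.D.

PROOF: For part (b), let $\tilde o_j$ estimate $o_j=o(jW/g,W/\tau)$. A low query has all $o_j\le1/2$. So answer "high" if some $\tilde o_j>5/8$.

Otherwise all $o_j$ and $\tilde o_j$ are at most $3/4$. Put $Z_0=me^{W/\tau}$, so that $Z(jW/g)=Z_0\,o_j/(1-o_j)$. The function $o/(1-o)$ is $16$-Lipschitz for $o\le3/4$. Substituting $\tilde o_j$ for $o_j$ therefore gives $\tilde F$ with
$$|\tilde F-F|\le2^{g+4}\varepsilon Z_0\le E/8.$$
By ⟨1⟩2, it suffices to compare $\tilde F/Z_0$ with any number between $0.4E/Z_0$ and $0.8E/Z_0$. □

### B.2 The lower bound

**Proof of Theorem 4.2.** Decreasing $\kappa$ or $\beta$ slightly only makes the problem easier, and decreasing $\gamma$ strengthens the claim. So take all three rational, with $\gamma<\alpha$. ASSUME an $O(n^{1+\alpha-\gamma})$ algorithm for attention. We PROVE that a positive pair can be detected in time $O(n^{2-\gamma/3})$.

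By repeating vectors and adding zero coordinates, take $n$ to be a large power of two. LET $W$ be an integer with $\max\{1,W(n)-2\}\le W\le W(n)$. Then $e^W\ge e^{-2}n^\kappa$.

⟨1⟩1. In both cases there is an embedding with at most $2n^{\gamma/4}$ copies, failure probability at most $n^{-3}$, and $d+1$ within the stated dimension. Its gap $\tau$ and the integer $g=\lceil\log(4n)/\log\tau\rceil$ satisfy
$$2^ge^{W/\tau}(1+g/W)^g\le n^{\gamma/5}.\tag{1}$$

PROOF: For (i), increase $c$ to a rational in $(2,3)$ and use Corollary 3.2. Then $g=O((\log n)^{1-\nu})$, $W\ge1$ and $W/\tau=o(1)$. So the left side of (1) is $n^{o(1)}$.

For (ii), take the constant $c$ of LDOV for $\gamma/3$. Choose an integer $\tau\ge4$ with $\kappa\ln\tau\ge2$ and $2/\log\tau+\kappa/\tau<\gamma/5$. Apply Imported Theorem 2.4 with $\eta=\gamma/4$; this determines $C$. For large $n$ we have $g\le W$. So the left side of (1) is at most $4^gn^{\kappa/\tau}=O(n^{2/\log\tau+\kappa/\tau})$.

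⟨1⟩2. LET $m$ be the largest power of two that is at most $n^{\alpha-\gamma/4}$. If $\beta=0$, Lemma 4.1(a) applies with a constant rational $\xi$. If $\beta>0$, Lemma 4.1(b) applies with $\varepsilon=2n^{-\beta}$.

PROOF: If $\beta=0$, then (1) gives $me^{W/\tau}\le n^{\kappa-\gamma/20}=o(e^W)$.

If $\beta>0$, then $\tau^g\ge4n\ge4m$ and $\varepsilon\le1/8$. From $1-e^{-x}\ge x/(1+x)$ we get $(e^{W/g}-1)^g\ge e^W(1+g/W)^{-g}$. By (1),
$$2^{g+7}\varepsilon m\,e^{W/\tau}(1+g/W)^g\le2^8n^{\kappa-\gamma/20}\le e^W.$$

⟨1⟩3. Cut $B$ into $n/m$ groups of size $m$. For each group, each copy $\mu$, and each $(\theta,\zeta)$ required by Lemma 4.1, form the following instance:

- the queries $(\theta x(\mu,a),\zeta)$ for $a\in A$, each taken twice;
- the keys $(y(\mu,b),0)$ with value $1$ for $b$ in the group, each taken $n/m$ times;
- $n$ keys $(0,1)$ with value $0$.

With probability at least $1-1/n$, all these are valid instances of size $2n$ and spread at most $W$. The query of $a$ has output $o(\theta,\zeta)$ for the scores $z_b=M_\mu(a,b)$.

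PROOF: By a union bound, with this probability none of the $n^2$ pairs fails. Then (E1) puts all logits in $[0,W]$. Repeating keys multiplies the numerator and the denominator by the same factor $n/m$. The entries have $O(\log n)$ bits.

⟨1⟩4. These instances decide whether there is a positive pair, with error $o(1)$.

PROOF: Run the assumed algorithm $O(\log n)$ times on each instance, stopping it at its time bound, and take coordinatewise medians. With probability $1-o(1)$, all medians have the required precision. If $\beta>0$, round them to $O(\log n)$ bits, keeping the error below $2n^{-\beta}$.

Answer yes if the test of Lemma 4.1 says "high" for some query, group and copy. Without a positive pair, every query is low by (E3), and the answer is no. With a positive pair, some query is high by (E2), and the answer is yes, whatever the other tests report.

⟨1⟩5. Q.E.D.

PROOF: There are at most $(n/m)\cdot2n^{\gamma/4}(g+1)\le n^{1-\alpha+\gamma/2+o(1)}$ instances. The embedded vectors are computed in total time $n^{1+\gamma/4+o(1)}$. Writing an instance and testing its outputs takes time $n^{1+o(1)}$, and solving it takes time $n^{1+\alpha-\gamma+o(1)}$. Since $\gamma<\alpha$, the total is $n^{2-\gamma/2+o(1)}$. This contradicts the hypothesis. □

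## C Proofs for Section 5

We use two facts about a real matrix of rank $r$. Its entrywise $g$-th power has rank at most $r^g$. The sum of its singular values is at most $\sqrt r$ times its Frobenius norm.

### C.1 Parity

**Proof of Theorem 5.1.**

⟨1⟩1. LET $F(a,b)=\sum_\mu M_\mu(a,b)^{p+3}$. Its rank is at most $r=2^pd^{p+3}\le2^{3L}$. On a pair that does not fail, $0\le F\le2^p$; moreover $F\ge1$ if $H=1$, and $F\le1/8$ if $H=-1$.

PROOF: By (E1)–(E3) with $\tau=2$.

⟨1⟩2. Part (i) holds.

PROOF: Fix coins for which at most a $2^{-\lambda}$ fraction of the pairs fail, and take the matrix $F-1/2$.

⟨1⟩3. LET $F',H'$ be the restrictions of $F,H$ to $N$ rows and $N$ columns, with repetitions allowed. ASSUME that $0\le F'\le2^p$ and that at most a $2^{-p-5}$ fraction of these pairs fail. Then the normalized spectral norm $\eta=\|H'\|/N$ is at least $2^{-5L}$.

PROOF: The mean of $H'$ is at least $-\eta$. So the fraction of entries equal to $1$ is at least $1/2-\eta/2$. On pairs that do not fail, $F'H'\ge\mathbf 1[H'=1]-1/8$. On the others, this inequality is violated by at most $2^{p+1}$. Hence
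$$\frac5{16}-\frac\eta2\le\frac{\langle F',H'\rangle}{N^2}\le\frac{\|H'\|\sqrt r\,\|F'\|_F}{N^2}\le\eta\sqrt r\,2^p.$$
It follows that $\eta\ge1/(5\sqrt r\,2^p)\ge2^{-5L}$, because $p\le L$ and $L\ge1$.

⟨1⟩4. Part (iii) holds.

PROOF: Apply ⟨1⟩3 to the whole matrix, with the coins of ⟨1⟩2. Here $\eta=2^{-D/2}$.

⟨1⟩5. Q.E.D.

PROOF: It remains to prove (ii), which is trivial for $\lambda<2$. Otherwise let $N=\lfloor2^{\lambda/2-1}\rfloor\ge2^{\lambda/2-2}$. Draw the coins, and draw $N$ rows and $N$ columns independently and uniformly. Some pair fails with probability at most $1/4$. Also,
$$\mathbb E\|H'\|^4\le\sum_{i,i',j,j'}\mathbb E(-1)^{\langle a_i\oplus a_{i'},\,b_j\oplus b_{j'}\rangle}\le2N^3+N^42^{-D}.$$
By Markov's inequality, some outcome has no failing pair and
$$\eta^4\le4/N+2^{1-D}\le18\cdot2^{-\min\{D,\lambda\}/2}.$$
Now ⟨1⟩3 gives $\min\{D,\lambda\}\le40L+2\log18\le50L$. □

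### C.2 Disjointness

**Proof of Theorem 5.2.** Let $m=\lfloor D/4\rfloor$. If $m<p+2$ the claim is immediate, so assume $m\ge p+2$. Put $\epsilon=2^{-p-4}$ and $g=\lceil(K+1)(2p+4)\rceil$.

⟨1⟩1. There is a matrix $F$ of rank at most $r=2^p(d+1)^g$ with $0\le F\le2^{p+g}$, such that $F\ge1$ on disjoint pairs and $F\le\epsilon$ on intersecting pairs.

PROOF: Move each threshold $\vartheta_\mu(a)$ to the nearest point of $[\min_b\ell_\mu(a,b),\ \max_b\ell_\mu(a,b)+\Delta]$. Both conditions of a gap embedding survive. A threshold is raised only if no $b$ intersects $a$, and then all logits of the row still reach it. A lowered threshold still exceeds all logits of the row by $\Delta$. Now let
$$R_\mu(a,b)=1+\frac{\ell_\mu(a,b)-\vartheta_\mu(a)}{(K+1)\Delta}.$$
This matrix has rank at most $d+1$ and entries in $[0,2]$. On a disjoint pair it is at least $1$ for some $\mu$. On an intersecting pair it is at most $1-1/(K+1)$ for all $\mu$. Take $F(a,b)=\sum_\mu R_\mu(a,b)^g$.

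⟨1⟩2. Index $4m$ of the coordinates by $[m]\times\{0,1\}\times\{0,1\}$. For $\sigma,w\in\{0,1\}^m$ and $y\in\{0,1\}^{[m]\times\{0,1\}}$, LET
$$a_{\sigma,w}=\{(i,\sigma_i,w_i):i\in[m]\},\qquad b_y=\{(i,j,e):y_{ij}\ne e\}.$$
LET $z_i=y_{i\sigma_i}\oplus w_i$. For uniform $\sigma,w,y$, LET $f(z)$ be the conditional mean of $F(a_{\sigma,w},b_y)$ given $z$. Then $f(0)\ge1$, and $0\le f(z)\le\epsilon$ for $z\ne0$.

PROOF: The two sets meet in block $i$ exactly when $z_i=1$.

⟨1⟩3. LET $f_{>k}$ be the part of the Fourier expansion of $f$ of degree above $k$. Then $|f_{>k}|\le2^{-k/2}\sqrt r\,2^{p+g}$ everywhere.

PROOF: Write $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$ and fix a point $z^*$. Since $z$ is uniform, $f_{>k}(z^*)=\mathbb E[FG]$, where $G=\sum_{|S|>k}\chi_S(z^*)\chi_S(z)$.

Let $\varphi(\sigma,w)$ and $\psi(y)$ have mean square $1$. Let $\hat\varphi_\sigma$ be the Fourier transform of $\varphi$ in $w$, and put $\sigma(S)=\{(i,\sigma_i):i\in S\}$. Then
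$$\mathbb E[\varphi\psi G]=\sum_{|S|>k}\chi_S(z^*)\,\mathbb E_\sigma\big[\hat\varphi_\sigma(S)\,\hat\psi(\sigma(S))\big].$$
A given set equals $\sigma(S)$ for at most one $S$, and then with probability $2^{-|S|}$. By Cauchy–Schwarz and Parseval, $|\mathbb E[\varphi\psi G]|\le2^{-k/2}$.

The singular value decomposition writes this submatrix of $F$ as a combination of such products $\varphi\psi$. Its coefficients are nonnegative and sum to at most $\sqrt{r\,\mathbb EF^2}\le\sqrt r\,2^{p+g}$.

⟨1⟩4. Q.E.D.

PROOF: Take
$$k=\lceil\log r+2(p+g)+2(p+4)\rceil=O\big(K(p+1)\log(d+1)\big),$$
so that $|f_{>k}|\le\epsilon$. The polynomial $Q=f-f_{>k}$ has degree at most $k$. It satisfies $Q(0)\ge1/2$, and $|Q(z)|\le2\epsilon$ for $z\ne0$. So $1-Q/Q(0)$ is within $2^{-p-2}$ of OR. Imported Theorem 2.5 gives $k^2=\Omega(m(p+2))$. Dividing by $p+1$ proves the theorem. □
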